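\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\DT}{D_T}
\newcommand{\ca}{\mathrm c}
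\newcommand{\sG}{\mathsf G}
\newcommand{\sN}{\mathsf N}

\title[Causal neural operators for stochastic heat equations]
{Causal neural operators for stochastic heat equations: the price of not anticipating the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how much accuracy is lost when a neural operator
for a semilinear stochastic heat equation may use a measurement of the forcing
only after that measurement has been completed. For every Gaussian forcing,
whatever its covariance, each polynomial rate that arbitrary linear
measurements attain in the uniform space--time norm is also attained causally,
with no logarithmic loss. A rate $\exp(-cn^a)$ becomes
$\exp(-(c+o(1))n^a/(1+a))$, and the factor $1+a$ is optimal. For linear
encodings of non-Gaussian forcing, the largest loss at polynomial rates is
exactly of order $\sqrt n$. The proofs rest on a sharp causal form of the
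Eckart--Young theorem, in which the $(n+1)$st singular value is replaced by the
geometric mean of the first $n+1$, and on a covariance inequality that carries
it over to every norm. We realize the approximations by causal ReLU
branch--trunk networks. As an application, we obtain causal approximations of
stochastic Navier--Stokes equations up to exit times.
\end{abstract}
\maketitle

\section{Introduction}

A neural operator for a stochastic partial differential equation (SPDE)
compresses the random forcing into finitely many numbers and reconstructs the
solution from them. The exact solution is adapted: its value at time $t$ is
determined by the forcing before $t$. A surrogate needs the same property if it
is to be used in a feedback law, a stopping rule, or an It\^o integral. Fourier
and Karhunen--Lo\`eve coefficients involve the forcing on the whole time
interval, so networks built on them generally anticipate the noise.

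This paper asks how much such a network gains by seeing the future. We work in
the setting of Du, Feng, and Wang \cite{DFW}, who approximate the solution
operator $\cS$ of
\begin{equation}\label{eq:she}
\begin{cases}
 \partial_tu-\Delta u=F(u)+\eta,&(t,x)\in(0,T]\times\T^d,\\
 u(0,x)=u_0(x),&x\in\T^d,
\end{cases}
\end{equation}
from the Fourier coefficients of $\eta$ on a space--time torus. Here $F$ has
Lipschitz constant $L_F$, and $\eta$ is a centered Gaussian distribution of
parabolic regularity greater than $-2$. Its covariance is otherwise arbitrary.
In particular, it need not be stationary or white in time.

Let $\cE_n$ be the smallest error in $L^p(\Omega;C([0,T]\times\T^d))$ with
which $u$ can be recovered from $n$ linear measurements of $\eta$, by any
nonlinear procedure. Let $\cE_n^\ca$ be the same quantity when the $j$th
measurement is supported before a time $t_j$ and may influence the output only
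after $t_j$. We compare the two errors separately for each law of the forcing.
This is more than matching the rate guaranteed by regularity, since $\cE_n$ may
decay much faster than that rate. Our main result is that, with
$C_F=(1+L_FT)e^{L_FT}$, for all $n\ge0$ and $r>0$,
\begin{align}
 \cE_n^\ca&\le C_F\,(r+1)e^{r+1}
   \max_{0\le k\le n}\Big(\frac{k+1}{n+1}\Big)^{r}\cE_k,
   \label{eq:intro-poly}\\
 \cE_n^\ca&\le C_F\,(n+1)\,(\cE_0\cE_1\cdots\cE_n)^{1/(n+1)}.
   \label{eq:intro-gm}
\end{align}
The constants do not depend on the forcing, the dimension, or $p$. By
\eqref{eq:intro-poly}, anticipation gains only a constant factor at every rate
$n^{-r}(\log n)^b$. By \eqref{eq:intro-gm}, it can at most double the exponent
of an exponential rate. We construct a smooth forcing for which it does so
along a subsequence.

The first step is an inequality for operators between Hilbert spaces. If $B$ is
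causal, for example a block lower triangular matrix, and has singular values
$s_1\ge s_2\ge\cdots$, then
\begin{equation}\label{eq:intro-op}
 \inf\{\|B-B'\|:\ B'\text{ causal},\ \operatorname{rank}B'\le n\}
 \le(s_1s_2\cdots s_{n+1})^{1/(n+1)}.
\end{equation}
Without causality the infimum is $s_{n+1}$. For every choice of
$s_1,\dots,s_{n+1}$, there is a matrix for which \eqref{eq:intro-op} is an
equality.

The uniform norm presents a further difficulty, because its moments are not
determined by singular values. Indeed, for linear encodings of a bounded
non-Gaussian forcing, causality can cost a factor $\sqrt n$ in this norm. We
therefore apply the operator inequality to an auxiliary operator built from the
best anticipating measurements. This gives a causal encoding whose error has
smaller covariance than a weighted sum of the anticipating errors. For Gaussian
forcing, Anderson's inequality then controls all norms and all moments at once.

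The encoding reconstructs the forcing itself, so it also applies to other
equations with additive noise. For stochastic Navier--Stokes equations, we show
that anticipating approximations which succeed with a fixed positive
probability yield causal approximations in every moment, up to the exit time
from any ball.

\subsection{Related literature}

The branch--trunk architecture is due to \cite{Lu}. The approximation theorem
in \cite{DFW} extends it to distribution-valued forcing, with rates determined
by Besov regularity and without an adaptedness constraint. Causal neural
operators are constructed in \cite{GKL}. In \cite{KLS}, predictable processes
on Wiener space are approximated from Brownian samples by means of time masks,
which play the role of the support condition on our trunk functions. The
question here is different: \emph{for a given forcing, how do the best causal
measurements compare with the best unrestricted ones?} The unrestricted errors
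for Gaussian vectors in Banach spaces are the $\ell$-numbers studied in
\cite{KL}. Information theory has related comparisons, for nonanticipative
coding \cite{GP} and for filtering against smoothing in mean square \cite{GSV}.

In operator theory, the finite-rank elements of a nest algebra are norm dense
in its compact elements, by the density theorem of Erdos \cite{Erdos}; see
\cite{Power} for the trace class. Inequality \eqref{eq:intro-op} gives the
sharp rate for this approximation. For matrices, the same problem arises in
\cite{ABO} as the minimization of the number of transmissions from sensors to
actuators. That paper gives an algorithm and records the lower bound coming
from the singular values. Inequality \eqref{eq:intro-op} supplies the best
upper bound in terms of them.

The closest methods come from online linear algebra. The selection rule in our
proof of \eqref{eq:intro-op}, which records a top singular vector whenever the
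residual reaches a threshold, is that of Karnin and Liberty \cite{KarLib}. We
run it on a continuous refinement of the time axis, where the threshold is met
exactly, and count its steps by a determinant. Determinant counts are familiar
from online row sampling \cite{CMP} and from greedy reduced bases \cite{DPW}.
The online guarantees in \cite{KarLib,CMP,Brav} concern spectral or Frobenius
errors, with ranks that depend on a condition number. Those works also require
efficient algorithms that do not know the future rows, whereas we take the
covariance as known. The use of weights to combine good subspaces of different
dimensions into one Hilbert structure is related to \cite{KU}. To our
knowledge, the sharp bound \eqref{eq:intro-op}, the covariance inequality of
Theorem~\ref{thm:domination}, and the resulting comparisons in non-Hilbert
norms are new.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:encoding} proves
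the operator and covariance inequalities and describes the architecture.
Section~\ref{sec:approx} contains the approximation theorems and the matching
lower bounds. Section~\ref{sec:nse} treats stochastic Navier--Stokes equations.

\section{Preliminaries}\label{sec:prelim}

This section collects the notation and the standard facts that we use.

\subsection{Function spaces and nests}

Let $d\ge1$, $T>0$, $\T^d=(\R/2\pi\Z)^d$, $\DT=[0,T]\times\T^d$, and
$Y=C(\DT)$. Fix $\beta_0\in(-2,0)$. As in \cite{DFW}, $X_0$ is the closure of
the smooth functions on $(\R/T\Z)\times\T^d$ in the parabolic Besov norm
$\sup_j2^{j\beta_0}\|\Delta_j^{\mathfrak s}\zeta\|_\infty$, where
$\Delta_j^{\mathfrak s}$ localizes to $|\omega|^{1/2}+|k|\asymp2^j$. It is a
separable Banach space. Write $S(t)=e^{t\Delta}$, and let $K\zeta$ solve
$(\partial_t-\Delta)v=\zeta$, $v(0)=0$. By the Schauder estimate
\cite[Lemma~2.4]{DFW}, $K:X_0\to Y$ is bounded. By uniqueness for the heat
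equation, $K\zeta$ vanishes up to time $t$ if $\zeta$ vanishes on
$(0,t)\times\T^d$.

Hilbert spaces are real and separable, and their norms are written $|\cdot|$.
We set $(v\otimes x)z=\langle z,x\rangle v$. The singular values of a bounded
operator are $s_k(B)=\inf\{\|B-B'\|:\operatorname{rank}B'<k\}$.

\begin{definition}[Nests and causal operators]
A nest in $H$ is an increasing family $(H_t)_{0\le t\le T}$ of closed subspaces
with $H_T=H$ and $H_t=\bigcap_{s>t}H_s$ for $t<T$. We write $H_{t-}$ for the
closure of $\bigcup_{s<t}H_s$, with $H_{0-}=\{0\}$. Given nests in $H$ and $G$,
an operator $B:H\to G$ is causal if $B^*G_t\subset H_t$ for all $t$.
\end{definition}

\subsection{Gaussian forcing and linear encodings}

The following assumption is in force except in Section~\ref{sec:nongauss}.

\begin{assumption}[Gaussian forcing]\label{ass:noise}
The law of $\eta$ is a centered Gaussian measure on $X_0$.
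\end{assumption}

Let $H$ be the closure of $\{f(\eta):f\in X_0^*\}$ in $L^2(\Omega)$. The past
of the forcing defines a nest by $H_T=H$ and
\[
 H_t:=\bigcap_{t<s\le T}
 \overline{\{\langle\eta,\varphi\rangle:
    \varphi\in C_c^\infty((0,s)\times\T^d)\}},\qquad t<T.
\]

\begin{definition}[Encodings]\label{def:encoding}
An $n$-term encoding is a random variable
$\widehat\eta=\sum_{j=1}^m\xi_jh_j$ with $0\le m\le n$, $\xi_j\in H$, and
$h_j\in X_0$. It is causal if there are $t_j\in[0,T]$ such that
\[
 \xi_j\in H_{t_j},\qquad h_j=0\quad\text{on }(0,t_j)\times\T^d.
\]
For a continuous seminorm $\sN$ on $X_0$ and $p\in[1,\infty)$, we denote by
$\ell_n$ the infimum of $\|\sN(\eta-\widehat\eta)\|_{L^p(\Omega)}$ over all
$n$-term encodings, and by $\ell_n^\ca$ the infimum over the causal ones.
\end{definition}

We use two forms of Anderson's inequality
\cite[Theorems~2.8.10 and~3.3.6]{Bog}. Let $\zeta,\zeta'$ be centered Gaussian
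vectors in a separable Banach space $E$, and let $D\subset E$ be closed,
convex, and symmetric. Then
\begin{align}
 \PP(\zeta+z\in D)&\le\PP(\zeta\in D)\quad\text{for every }z\in E,
   \label{eq:anderson1}\\
 \PP(\zeta'\in D)&\le\PP(\zeta\in D)\quad\text{if }
   \E f(\zeta)^2\le\E f(\zeta')^2\text{ for all }f\in E^*.
   \label{eq:anderson2}
\end{align}
For a subspace $V\subset H$ with orthonormal basis $\xi_1,\dots,\xi_m$, put
\[
 \eta_V^\perp:=\eta-\sum_{j=1}^m\xi_j\,\E[\xi_j\eta].
\]
For $f\in X_0^*$, the variable $f(\eta_V^\perp)$ is the projection of $f(\eta)$
onto $V^\perp$. Hence $\eta_V^\perp$ is independent of $V$. Conditioning on $V$
and applying \eqref{eq:anderson1} gives
\begin{equation}\label{eq:ell-V}
 \ell_n=\inf_{\dim V\le n}\|\sN(\eta_V^\perp)\|_{L^p(\Omega)}.
\end{equation}
In the same way, for every $\sigma(V)$-measurable $\Theta:\Omega\to Y$ and
every continuous norm on $Y$,
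\begin{equation}\label{eq:decoder}
 \PP(\|K\eta-\Theta\|\le a)\le\PP(\|K\eta_V^\perp\|\le a),\qquad a\ge0.
\end{equation}

\subsection{The semilinear solution map}

A map $Y\to Y$ is called causal if, for each $t$, its output on $[0,t]$ depends
only on its input on $[0,t]$.

\begin{lemma}\label{lem:solution}
For $u_0\in C(\T^d)$, the map $\cT(u):=u-S(\cdot)u_0-KF(u)$ is a bijection of
$Y$. Both $\cT$ and its inverse $\Phi(u_0,\cdot)$ are causal. Their Lipschitz
constants are at most $1+L_FT$ and $e^{L_FT}$, respectively, for the norm of
$Y$ and for that of $L^2(\DT)$.
\end{lemma}

\begin{proof}
The semigroup contracts $L^\infty(\T^d)$ and $L^2(\T^d)$, which gives the bound
for $\cT$. For $z\in Y$, the map $u\mapsto S(\cdot)u_0+z+KF(u)$ is a
contraction for the norm $\sup_te^{-\lambda t}\|u(t)\|_\infty$ when
$\lambda>L_F$. Its iterates are causal in $z$, and so is its fixed point. If
$\cT(u^i)=z^i$, Gronwall's inequality gives, in either spatial norm,
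\[
 \|(u^1-u^2)(t)\|\le\|(z^1-z^2)(t)\|
   +L_F\int_0^te^{L_F(t-s)}\|(z^1-z^2)(s)\|\,ds.
\]
Young's inequality in time completes the proof.
\end{proof}

The mild solution of \eqref{eq:she} is $\cS(u_0,\eta)=\Phi(u_0,K\eta)$. Since
$\Phi(u_0,z)=\Phi(0,S(\cdot)u_0+z)$, the map $\Phi$ is also
$e^{L_FT}$-Lipschitz in $u_0$ for the uniform norm.

\section{Causal encoding and operator architecture}\label{sec:encoding}

\subsection{Causal approximation of finite rank}

\begin{theorem}\label{thm:operator}
Let $B:H\to G$ be a bounded operator between Hilbert spaces, let $(G_t)$ be a
nest in $G$, and let
\[
 \gamma>\big(s_1(B)\cdots s_{n+1}(B)\big)^{1/(n+1)}.
\]
There are $m\le n$, times $t_1\le\dots\le t_m$, orthonormal vectors
$x_j\in B^*G_{t_j}$, and vectors $g_j\perp G_{t_j-}$ such that
\[
 \Big\|B-\sum_{j=1}^mg_j\otimes x_j\Big\|\le\gamma.
\]
\end{theorem}

\begin{proof}
Let $P_t$ be the orthogonal projection onto $G_t$. In the first three steps we
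assume that $P_0=0$ and that $t\mapsto P_t$ is strongly continuous. Note that
$s:=s_{n+1}(B)<\gamma$.

\medskip\noindent\textbf{Step 1: the threshold is attained.}
Let $Q$ be an orthogonal projection in $H$ with $\|BQ\|>\gamma$, and set
$\tau:=\sup\{t:\|P_tBQ\|\le\gamma\}$. Strong continuity gives
$\|P_\tau BQ\|\le\gamma$, so $\tau<T$. Choose $\tau_k\downarrow\tau$ and unit
vectors $z_k$ with $|P_{\tau_k}BQz_k|>\gamma$. Along a subsequence, $z_k$
converges weakly to some $x$. Then $z_k-x$ tends weakly to zero and
$|z_k-x|^2\to1-|x|^2$. Finite-rank operators map this sequence to a norm-null
sequence, and therefore
\[
 \limsup_k|BQ(z_k-x)|^2\le s^2(1-|x|^2).
\]
Since $P_{\tau_k}BQx\to P_\tau BQx$ in norm, the cross term in the expansion of
$|P_{\tau_k}BQz_k|^2$ tends to zero. Thus
\[
 \gamma^2\le|P_\tau BQx|^2+s^2(1-|x|^2)\le\gamma^2|x|^2+s^2(1-|x|^2).
\]
It follows that $|x|=1$ and $|P_\tau BQx|=\gamma=\|P_\tau BQ\|$. Consequently,
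\begin{equation}\label{eq:singular}
 QB^*P_\tau BQx=\gamma^2x,\qquad Qx=x.
\end{equation}

\medskip\noindent\textbf{Step 2: selection and counting.}
Given $x_1,\dots,x_{j-1}$, let $Q_{j-1}$ be the projection onto their
orthogonal complement, with $Q_0=I$. Stop if $\|BQ_{j-1}\|\le\gamma$.
Otherwise, let $t_j$ and $x_j$ be the time and the vector given by Step~1 for
$Q=Q_{j-1}$, and put
\[
 y_j:=\gamma^{-1}P_{t_j}Bx_j\in G_{t_j}.
\]
The $x_j$ are orthonormal and $|y_j|=1$. The times are nondecreasing because
the projections $Q_j$ decrease. By \eqref{eq:singular},
\begin{equation}\label{eq:triangular}
 B^*y_j\in\gamma x_j+\operatorname{span}\{x_1,\dots,x_{j-1}\}.
\end{equation}
By induction,
$x_j\in\operatorname{span}\{B^*y_1,\dots,B^*y_j\}\subset B^*G_{t_j}$. For $i<j$
we have $P_{t_j}y_i=y_i$, so
\[
 \gamma\langle y_j,y_i\rangle=\langle Bx_j,y_i\rangle
 =\langle x_j,B^*y_i\rangle=0.
\]
Thus the $y_j$ are orthonormal too. Suppose that $n+1$ vectors are selected.
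The matrix $(\langle Bx_j,y_i\rangle)_{i,j\le n+1}$ is triangular with diagonal
entries $\gamma$. It is a compression of $B$, so its $k$th singular value is at
most $s_k(B)$. Taking its determinant gives
$\gamma^{n+1}\le s_1(B)\cdots s_{n+1}(B)$, a contradiction. The procedure
therefore stops after $m\le n$ selections.

\medskip\noindent\textbf{Step 3: the error.}
Set $g_j:=(I-P_{t_j})Bx_j$. Then
\[
 B-\sum_{j=1}^mg_j\otimes x_j=\gamma\sum_{j=1}^my_j\otimes x_j+BQ_m.
\]
Each operator on the right has norm at most $\gamma$. They act on orthogonal
subspaces, and their ranges are orthogonal because $Q_mB^*y_j=0$ by
\eqref{eq:triangular}. Hence their sum has norm at most $\gamma$.

\medskip\noindent\textbf{Step 4: nests with jumps.}
For a general nest, let $P_{t-}$ project onto $G_{t-}$, choose an orthonormal
basis $(e_k)$ of $G$, and put
\[
 \mu(t):=t+\sum_k2^{-k}|P_te_k|^2,\qquad\mu(0-):=0.
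\]
This function is strictly increasing and right-continuous, and it jumps exactly
where $P_t\ne P_{t-}$. The intervals $[\mu(t-),\mu(t)]$ partition
$[0,\mu(T)]$. On $G\otimes L^2(0,1)$, define
\[
 \widetilde P_\tau:=P_{t-}\otimes I+(P_t-P_{t-})\otimes\one_{[0,\theta]}
 \quad\text{for }\tau=(1-\theta)\mu(t-)+\theta\mu(t),\ \theta\in[0,1].
\]
These projections increase from $0$ to $I$. They are strongly continuous within
each interval, and also at its endpoints, since $P_s\to P_t$ as $s\downarrow t$
and $P_s\to P_{t-}$ as $s\uparrow t$.

Let $Jg=g\otimes1$. This is an isometry, so Steps 1--3 apply to $JB$ with the
same $\gamma$. They give $\tau_j$, $x_j$, and $\widetilde g_j$. Let $t_j$ be
the time corresponding to $\tau_j$, and set $g_j:=J^*\widetilde g_j$. Since
$P_{t_j-}\otimes I\le\widetilde P_{\tau_j}\le P_{t_j}\otimes I$, we have
$x_j\in B^*G_{t_j}$ and $P_{t_j-}g_j=0$. Multiplying the error operator by
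$J^*$ on the left gives the stated bound.
\end{proof}

\begin{corollary}[Causal Eckart--Young theorem]\label{cor:EY}
Inequality \eqref{eq:intro-op} holds for every bounded causal operator. For all
$s_1\ge\dots\ge s_{n+1}>0$, it is an equality for a lower triangular matrix of
order $n+1$ with these singular values and with all diagonal entries equal to
$g:=(s_1\cdots s_{n+1})^{1/(n+1)}$.
\end{corollary}

\begin{proof}
If $B$ is causal, then $x_j\in H_{t_j}$ in Theorem~\ref{thm:operator}. The
adjoint of $g_j\otimes x_j$ annihilates $G_t$ for $t<t_j$ and has range in
$H_t$ for $t\ge t_j$. Thus $g_j\otimes x_j$ is causal, and \eqref{eq:intro-op}
follows.

The existence of the matrix goes back to Horn \cite{Horn}, and we recall a
proof. Let $B=\operatorname{diag}(s_1,\dots,s_{n+1})$. There is a unit vector
$x$ with $|Bx|=g$. In orthonormal bases beginning with $x$ and $Bx/g$, the
matrix of $B$ is block triangular. Its diagonal blocks are $g$ and a matrix
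with determinant $\pm g^n$. Repeat the argument on that block, and finally
reverse the order of the bases. A lower triangular matrix of order $n+1$ and
rank at most $n$ has a zero diagonal entry, so its distance from the matrix
just constructed is at least $g$.
\end{proof}

For $s_k=k^{-r}$, the right-hand side of \eqref{eq:intro-op} is asymptotic to
$(n/e)^{-r}$. In operator norm, the worst-case price of causality is then a
factor $e$ in the rank.

\subsection{A weighted operator}

We call $w=(w_0,\dots,w_n)$ a weight if $0<w_0\le\dots\le w_n$. We write
$w_{-1}=0$ and $\bar w=(w_0\cdots w_n)^{1/(n+1)}$. For a nonnegative sequence
$a=(a_k)$, define
\begin{equation}\label{eq:G}
 \sG_n(a):=\inf_w\frac1{\bar w}\sum_{k=0}^n(w_k-w_{k-1})a_k.
\end{equation}
This functional is monotone and positively homogeneous in $a$, and
$\sG_n(a)\ge\min_{k\le n}a_k$.

\begin{lemma}\label{lem:G}
For every $r>0$,
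\[
 \sG_n(a)\le(r+1)e^{r+1}(n+1)^{-r}\max_{k\le n}(k+1)^ra_k.
\]
If $a$ is nonincreasing, then also
$\sG_n(a)\le(n+1)(a_0\cdots a_n)^{1/(n+1)}$.
\end{lemma}

\begin{proof}
For $w_k=(k+1)^{r+1}$, we have $w_k-w_{k-1}\le(r+1)(k+1)^r$ and
$\bar w\ge((n+1)/e)^{r+1}$. This gives the first bound. For
$w_k=(a_k+\varepsilon)^{-1}$, every term of the sum in \eqref{eq:G} is at most
one. Letting $\varepsilon\downarrow0$ gives the second.
\end{proof}

The subspaces in the next proposition need not be nested, and they need not be
related to the nest.

\begin{proposition}\label{prop:weighted}
Let $(H_t)$ be a nest in a Hilbert space $H$. For $0\le k\le n$, let
$V_k\subset H$ have dimension at most $k$, and let $Q_k$ be the orthogonal
projection onto $V_k^\perp$. For a weight $w$, set
\[
 W:=\sum_{k=0}^n(w_k-w_{k-1})Q_k.
\]
For every $\gamma>1/\bar w$, there are $m\le n$, times $t_j$, vectors
$x_j\in H_{t_j}$ and $v_j\perp H_{t_j-}$, and an operator $U$ with $\|U\|\le1$
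such that
\begin{equation}\label{eq:factor}
 I-\sum_{j=1}^mv_j\otimes x_j=\gamma WU.
\end{equation}
\end{proposition}

\begin{proof}
Since $Q_0=I$, we have $w_0I\le W\le w_nI$. We first show that
\begin{equation}\label{eq:det}
 s_1(W^{-1})\cdots s_{n+1}(W^{-1})\le(w_0\cdots w_n)^{-1}.
\end{equation}
If $\dim H\le n$, the left-hand side is zero. Otherwise, since $w_nI-W$ has
finite rank, we can list the $n+1$ smallest eigenvalues
$\mu_0\le\dots\le\mu_n$ of $W$, with orthonormal eigenvectors $e_0,\dots,e_n$.
For $j\le n$,
\[
 \sum_{i=0}^j\mu_i=\sum_{k=0}^n(w_k-w_{k-1})\sum_{i=0}^j|Q_ke_i|^2
 \ge\sum_{k=0}^j(w_k-w_{k-1})(j+1-k)=\sum_{i=0}^jw_i.
\]
The numbers $1/\mu_i$ are positive and nonincreasing. Summation by parts
therefore gives
\[
 \sum_{i=0}^n\log\frac{w_i}{\mu_i}\le\sum_{i=0}^n\frac{w_i-\mu_i}{\mu_i}\le0,
\]
which is \eqref{eq:det}.

Because $W$ is invertible, $G_t:=WH_t$ is a nest in $H$. Apply
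Theorem~\ref{thm:operator} to $B=W^{-1}$ and this nest. We obtain
$x_j\in W^{-1}G_{t_j}=H_{t_j}$ and $g_j\perp WH_{t_j-}$ such that
$W^{-1}-\sum_jg_j\otimes x_j=\gamma U$ with $\|U\|\le1$. Since $W$ is
self-adjoint, $v_j:=Wg_j$ is orthogonal to $H_{t_j-}$. Multiplication by $W$ on
the left gives \eqref{eq:factor}.
\end{proof}

\subsection{Covariance domination}

We return to the nest generated by the forcing.

\begin{theorem}[Causal encoding in every norm]\label{thm:domination}
Let $V_k\subset H$ have dimension at most $k$ for $0\le k\le n$, let $w$ be a
weight, and let $\gamma>1/\bar w$. There is a causal $n$-term encoding
$\widehat\eta$ such that
\begin{equation}\label{eq:domination}
 \E f(\eta-\widehat\eta)^2
 \le\E f\Big(\gamma\sum_{k=0}^n(w_k-w_{k-1})\eta_{V_k}^\perp\Big)^2
 \qquad\text{for all }f\in X_0^*.
\end{equation}
For this one encoding, every continuous seminorm $\sN$, and every
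$p\in[1,\infty)$,
\begin{equation}\label{eq:all-norms}
 \|\sN(\eta-\widehat\eta)\|_{L^p(\Omega)}
 \le\gamma\sum_{k=0}^n(w_k-w_{k-1})\|\sN(\eta_{V_k}^\perp)\|_{L^p(\Omega)}.
\end{equation}
In particular, $\ell_n\le\ell_n^\ca\le\sG_n(\ell)$.
\end{theorem}

\begin{proof}
With the vectors of Proposition~\ref{prop:weighted}, define
\[
 h_j:=\E[v_j\eta]\in X_0,\qquad\widehat\eta:=\sum_{j=1}^mx_jh_j.
\]
If $\varphi\in C_c^\infty((0,t_j)\times\T^d)$, then
$\langle\eta,\varphi\rangle\in H_{t_j-}$, and so
$\langle h_j,\varphi\rangle=\E[v_j\langle\eta,\varphi\rangle]=0$. Thus
$\widehat\eta$ is causal. For $f\in X_0^*$, the adjoint of \eqref{eq:factor}
gives
\begin{equation}\label{eq:identity}
 f(\eta-\widehat\eta)=f(\eta)-\sum_{j=1}^m\langle f(\eta),v_j\rangle x_j
 =\gamma U^*Wf(\eta).
\end{equation}
Since $\|U^*\|\le1$ and $Q_kf(\eta)=f(\eta_{V_k}^\perp)$, this proves
\eqref{eq:domination}. So far only second moments have been used.

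Both random vectors in \eqref{eq:domination} are centered Gaussian. Apply
\eqref{eq:anderson2} to the sets $\{\sN\le a\}$, integrate in $a$, and use
Minkowski's inequality to obtain \eqref{eq:all-norms}. By \eqref{eq:ell-V},
taking the infimum over $\gamma$, the spaces $V_k$, and $w$ gives the last
assertion.
\end{proof}

\subsection{Causal branch--trunk architecture}

\begin{definition}[Rules and networks]\label{def:rule}
A rule with $n$ measurements is a random variable $\Psi(c)$, where
$c=(f_1(\eta),\dots,f_m(\eta))$, $m\le n$, $f_j\in X_0^*$, and
$\Psi:\R^m\to Y$ is Borel. It is causal if there are $t_j\in(0,T]$ such that
\begin{equation}\label{eq:sensors}
 c_j=\langle\eta,\varphi_j\rangle,\qquad
 \varphi_j\in C_c^\infty((0,t_j)\times\T^d),
\end{equation}
and $\Psi(c)(t,\cdot)$ depends only on the $c_j$ with $t_j<t$.

A network is a rule of the form
\begin{equation}\label{eq:network}
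 \Gamma(u_0,\eta)(t,x)=\sum_{l=1}^{N_1}a_l(\vec u_0,c)\,q_l(t,x),
\end{equation}
where $\vec u_0$ lists $N_0$ point values of $u_0$, and $a_l$ and $q_l\in Y$
are realized by ReLU networks. It is causal if \eqref{eq:sensors} holds and
each $l$ has a start time $\sigma_l$ such that $q_l(t,\cdot)=0$ for
$t<\sigma_l$, while $a_l$ reads only $\vec u_0$ and the $c_j$ with
$t_j\le\sigma_l$.
\end{definition}

The coefficients of a causal encoding lie in an $L^2$ closure. A short delay
allows us to replace them by smooth measurements.

\begin{lemma}\label{lem:smooth}
Let $\widehat\eta$ be a causal $n$-term encoding and $p\in[1,\infty)$. Then
$K\widehat\eta$ is a limit in $L^p(\Omega;Y)$ of sums
$\sum_{j=1}^mc_jz_j$, $m\le n$, where $c_j$ satisfies \eqref{eq:sensors} and
$z_j\in Y$ vanishes up to time $t_j$.
\end{lemma}

\begin{proof}
Write $\widehat\eta=\sum_j\xi_jh_j$, with times $t_j'$. The function $Kh_j$
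vanishes up to time $t_j'$, so terms with $t_j'=T$ can be dropped. For small
$\tau>0$, put $t_j=t_j'+\tau$ and $z_j(t)=Kh_j((t-\tau)_+)$. By uniform
continuity, $z_j\to Kh_j$ in $Y$ as $\tau\downarrow0$. For fixed $\tau$, the
definition of $H_{t_j'}$ shows that $\xi_j$ is an $L^2$ limit of variables
\eqref{eq:sensors}. On the Gaussian space $H$, this is also an $L^p$ limit.
\end{proof}

\begin{lemma}\label{lem:relu}
Consider a sum \eqref{eq:network} that satisfies the causality conditions, with
Lipschitz functions $a_l$ and arbitrary $q_l\in Y$. It is a limit in
$L^p(\Omega;Y)$, uniformly for bounded $\vec u_0$, of causal networks with the
same measurements and the same $N_1$.
\end{lemma}

\begin{proof}
Every continuous piecewise affine function with finitely many pieces is a ReLU
network \cite{ABMM}. Interpolate $q_l$ on a fine, spatially periodic
triangulation that has $\sigma_l$ as a time level. The interpolant still
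vanishes before $\sigma_l$. Interpolate $a_l$, in the variables that it reads,
on a large cube, and compose with the coordinatewise projection onto the cube.
The error is at most the Lipschitz constant times the sum of the mesh size and
the distance to the cube. It tends to zero in $L^p(\Omega)$.
\end{proof}

\section{Approximation results}\label{sec:approx}

\subsection{The number of measurements}

Fix $u_0\in C(\T^d)$ and $p\in[1,\infty)$, and let $u=\cS(u_0,\eta)$. Define
$\cE_n$ as the infimum of $\|u-\widehat u\|_{L^p(\Omega;Y)}$ over all rules
$\widehat u$ with $n$ measurements, and $\cE_n^\ca$ as the infimum over the
causal rules. In this section, $\sN(\zeta)=\|K\zeta\|_Y$.

\begin{theorem}\label{thm:main}
For every $n\ge0$,
\begin{equation}\label{eq:main}
 \cE_n^\ca\le e^{L_FT}\ell_n^\ca\le C_F\,\sG_n(\cE),
 \qquad C_F=(1+L_FT)e^{L_FT}.
\end{equation}
Consequently, \eqref{eq:intro-poly} and \eqref{eq:intro-gm} hold. The same
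statements are true with the norm of $Y$ replaced throughout by that of
$L^2(\DT)$.
\end{theorem}

\begin{proof}
Let $\widehat u$ be a rule with $k$ measurements, and let $V$ be their span.
Since $\cT(u)=K\eta$, estimate \eqref{eq:decoder} and Lemma~\ref{lem:solution}
give
\[
 \ell_k\le\|K\eta_V^\perp\|_{L^p(\Omega;Y)}
 \le\|K\eta-\cT(\widehat u)\|_{L^p(\Omega;Y)}
 \le(1+L_FT)\|u-\widehat u\|_{L^p(\Omega;Y)}.
\]
Thus $\ell_k\le(1+L_FT)\cE_k$, and Theorem~\ref{thm:domination} proves the
second inequality in \eqref{eq:main}.

For $\varepsilon>0$, Lemma~\ref{lem:smooth} provides
$\widehat Z=\sum_{j\le m}c_jz_j$, $m\le n$, with
\begin{equation}\label{eq:Zhat}
 \|K\eta-\widehat Z\|_{L^p(\Omega;Y)}\le\ell_n^\ca+\varepsilon.
\end{equation}
By Lemma~\ref{lem:solution}, $\Phi(u_0,\widehat Z)$ is a causal rule with error
at most $e^{L_FT}(\ell_n^\ca+\varepsilon)$. This proves the first inequality.
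Lemma~\ref{lem:G} gives \eqref{eq:intro-poly} and \eqref{eq:intro-gm}. Each
step applies equally to the $L^2(\DT)$ norm.
\end{proof}

The measurements in \eqref{eq:Zhat} depend on the law of $\eta$, but not on $F$
or $u_0$. If $\cE_n\asymp n^{-r}(\log n)^b$ with $r>0$ and $b\in\R$, then
\eqref{eq:intro-poly} with the exponent $r+1$ shows that
$\cE_n^\ca\asymp\cE_n$.

\subsection{Operator approximation by causal networks}

Let $\cG_0$ be the set of initial data with $\|u_0\|_\infty\le M$ and Lipschitz
constant at most $L_0$.

\begin{theorem}\label{thm:network}
For all $n\ge0$ and $\varepsilon\in(0,1)$, there is a causal network with $n$
measurements of the forcing such that
\[
 \sup_{u_0\in\cG_0}\|\cS(u_0,\eta)-\Gamma(u_0,\eta)\|_{L^p(\Omega;Y)}
 \le e^{L_FT}\ell_n^\ca+\varepsilon\le C_F\,\sG_n(\cE)+\varepsilon,
\]
and
\[
 N_0\le C\varepsilon^{-d},\qquad
 N_1\le n+N_0+C\big(\varepsilon^{-1}\log(e/\varepsilon)\big)^{(d+2)/2}.
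\]
The constant $C$ is independent of $n$ and $\varepsilon$.
\end{theorem}

\begin{proof}
It suffices to obtain the error $e^{L_FT}\ell_n^\ca+C\varepsilon$ for small
$\varepsilon$.

\medskip\noindent\textbf{Step 1: a causal approximation of the Duhamel term.}
For small $h$, take a uniform time grid $\sigma_i=i\tau$ with $\tau\asymp h^2$.
Let $\psi_\alpha$ be the multilinear hat functions of a uniform periodic grid
of mesh comparable to $h$, and put
$\Pi f=\sum_\alpha\psi_\alpha\langle f,\psi_\alpha\rangle/\int\psi_\alpha$.
For $f\in Y$, define $f_h=0$ on $[0,\sigma_1]$ and
\[
 f_h(s):=\frac1\tau\int_{\sigma_{i-1}}^{\sigma_i}\Pi f(s')\,ds',
 \qquad s\in(\sigma_i,\sigma_{i+1}],\quad i\ge1.
\]
Then
\begin{equation}\label{eq:Kfh}
 Kf_h=\sum_{i,\alpha}\lambda_{i\alpha}(f)\,
 K(\one_{(\sigma_i,\sigma_{i+1}]}\psi_\alpha).
\end{equation}
The sum has $O(h^{-d-2})$ terms. The bounded functional $\lambda_{i\alpha}$
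reads $f$ only up to time $\sigma_i$, and the function that it multiplies
vanishes up to that time. We claim that
\begin{equation}\label{eq:duhamel}
 \|K(f-f_h)\|_Y\le Ch^2\log(1/h)\|f\|_Y.
\end{equation}
The operator $\Pi$ is symmetric and local, contracts $L^1$ and $L^\infty$, and
locally reproduces affine functions. The Bramble--Hilbert lemma gives
$\|(I-\Pi)g\|_{L^1}\le Ch^2\|\nabla^2g\|_{L^1}$. Apply this to the heat kernel,
whose second spatial derivatives and time derivative at time $r$ have $L^1$
norm at most $C/r$. For $0<r\le r'\le r+2\tau$, we obtain
\[
 \|S(r')-S(r)\Pi\|_{L^\infty\to L^\infty}\le C\tau/r.
\]
If $t\in[\sigma_k,\sigma_{k+1}]$, then, up to an error $C\tau\|f\|_Y$, the
function $K(f-f_h)(t)$ equals
\[
 \sum_{i=1}^{k-2}\frac1\tau\int_{\sigma_i}^{\sigma_{i+1}}
 \int_{\sigma_{i-1}}^{\sigma_i}\big(S(t-s')-S(t-s)\Pi\big)f(s')\,ds'\,ds.
\]
The $i$th term is bounded by $C\tau\|f\|_Y/(k-i-1)$. Summing proves
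\eqref{eq:duhamel}.

\medskip\noindent\textbf{Step 2: construction of the network.}
Let $\widehat u_0$ be the multilinear interpolant of $u_0$ on a grid of mesh
comparable to $\varepsilon$. Take $\widehat Z$ from \eqref{eq:Zhat} and set
$\widehat u=\Phi(\widehat u_0,\widehat Z)$. By Lemma~\ref{lem:solution},
\[
 \|\cS(u_0,\eta)-\widehat u\|_{L^p(\Omega;Y)}
 \le e^{L_FT}\ell_n^\ca+C\varepsilon.
\]
Since $\ell_n^\ca\le\ell_0$, the function $f=F(\widehat u)$ is bounded in
$L^p(\Omega;Y)$, uniformly in $n$, $\varepsilon$, and $u_0$. Choose
$h^2=\varepsilon/\log(e/\varepsilon)$. By \eqref{eq:duhamel}, the sum
\[
 S(\cdot)\widehat u_0+\widehat Z+Kf_h
\]
is within $C\varepsilon$ of $\widehat u$. It has the form \eqref{eq:network}.
Its first part has $N_0$ terms with start time zero, and its second has at most
$n$ terms with start times $t_j$. Its third part is \eqref{eq:Kfh}, with start
times $\sigma_i$. By Lemma~\ref{lem:solution},
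$\lambda_{i\alpha}(F(\widehat u))$ is a Lipschitz function of $\vec u_0$ and of
the $c_j$ with $t_j<\sigma_i$. Lemma~\ref{lem:relu} completes the proof.
\end{proof}

In mean square, the numbers of measurements and of trunk functions can both be
preserved at every polynomial rate. For fixed $u_0$, let $\cB_n$ be the infimum
of $\|u-\Gamma\|_{L^2(\Omega\times\DT)}$ over networks with $n$ measurements
and $N_1\le n$. Let $\cB_n^\ca$ be the infimum over the causal ones.

\begin{theorem}\label{thm:meansquare}
Let $A,r>0$. If $\cB_k\le A(k+1)^{-r}$ for $0\le k\le n$, then
$\cB_n^\ca\le CA(n+1)^{-r}$, where $C$ depends only on $r$ and $L_FT$.
\end{theorem}

\begin{proof}
The $L^2(\DT)$ version of Theorem~\ref{thm:main} gives a causal rule
$\widehat u=\Phi(u_0,\sum_jc_jz_j)$ with $n$ measurements and error at most
$CA(n+1)^{-r}$. Consider the nest
\[
 \cH_t:=L^2\big(\Omega,\sigma(c_j:t_j\le t)\big),\qquad\cH:=\cH_T,
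\]
and the Hilbert--Schmidt operator $D:\cH\to L^2(\DT)$, $Da=\E[a\widehat u]$.
For $k\le n$, project $\widehat u$ orthogonally onto the trunk space of a
nearly optimal network for $\cB_k$. Let $V_k\subset\cH$ be the span of the
coefficients of this projection. With $Q_k$ as in
Proposition~\ref{prop:weighted},
\[
 \|DQ_k\|_{\rm HS}
 =\operatorname{dist}\big(\widehat u,V_k\otimes L^2(\DT)\big)
 \le CA(k+1)^{-r}.
\]
That proposition gives at most $n$ pairs $x_l\in\cH_{\sigma_l}$ and
$v_l\perp\cH_{\sigma_l-}$. The function $q_l:=\E[v_l\widehat u]\in Y$ vanishes
for $t<\sigma_l$, because $\widehat u(t,x)\in\cH_t$. By \eqref{eq:factor},
\[
 \Big\|\widehat u-\sum_lx_lq_l\Big\|_{L^2(\Omega\times\DT)}
 =\gamma\|DWU\|_{\rm HS}
 \le\gamma\sum_{k=0}^n(w_k-w_{k-1})\|DQ_k\|_{\rm HS}.
\]
For $w_k=(k+1)^{r+1}$ and $\gamma=2/\bar w$, this is at most $CA(n+1)^{-r}$.
Finally, approximate each $x_l$ in $L^2$ by a Lipschitz function of the same
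measurements, and apply Lemma~\ref{lem:relu}.
\end{proof}

\begin{remark}
The Fourier cutoff of \cite[Lemmas~3.1 and~3.2]{DFW} gives
$\ell_n\le Cn^{-\delta/(d+2)}$ for every $0<\delta<\beta_0+2$. By
Theorem~\ref{thm:network}, causal networks therefore attain the measurement and
trunk counts of \cite{DFW}. For a single $u_0$, the term $S(\cdot)u_0$ needs
only one trunk function, so $O(n)$ trunk functions suffice in the uniform norm
at every rate $n^{-r}$ with $r<2/(d+2)$. At faster rates we have proved this
trunk count only in mean square. We make no claim about the internal size of
the branch networks or the numerical conditioning of the measurements.
\end{remark}

\subsection{The sharp loss at exponential rates}

Our examples are constant in space. For $k\ge1$, let
$J_k=(T-T/k,\,T-T/(k+1))$. By rescaling a fixed bump, choose
$\phi_k\in C_c^\infty(J_k)$ with $0\le\phi_k\le1$, $\max\phi_k=1$, and
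$\|\phi_k^{(j)}\|_\infty\le C_jk^{2j}$. For random coefficients $\theta_k$ that
decay fast enough, we set
\begin{equation}\label{eq:slots}
 \eta=\sum_k\theta_k\phi_k'(t),\qquad
 K\eta=\sum_k\theta_k\phi_k(t),\qquad\|K\eta\|_Y=\sup_k|\theta_k|.
\end{equation}
Each $\theta_k$ is the pairing of $\eta$ with a test function supported in
$J_k\times\T^d$.

\begin{theorem}\label{thm:exponential}
Let $a,c>0$. If $\cE_n\le\exp(-(c+o(1))n^a)$, then
\[
 \cE_n^\ca\le\exp\Big(-\frac{c+o(1)}{1+a}\,n^a\Big).
\]
There is an almost surely smooth Gaussian forcing for which, for all $F$,
$u_0$, and $p$, the hypothesis holds and the reverse inequality holds along a
subsequence.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:intro-gm}, since
$(n+1)^{-1}\sum_{k\le n}k^a\sim n^a/(1+a)$.

Let $s_k=\exp(-ck^a)$, $I_1=\{1\}$, and $I_i=\{k:(i-1)!<k\le i!\}$ for $i\ge2$.
By Corollary~\ref{cor:EY}, there is a lower triangular matrix $B_i$ with
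singular values $(s_k)_{k\in I_i}$ whose diagonal entries equal their geometric
mean $g_i$. Put $B=\bigoplus_iB_i$ and $\theta=B\xi$, where the $\xi_k$ are
independent standard Gaussian variables. Since $((i-1)!+1)^2\ge i!$, the
standard deviation of $\theta_k$ is at most $\exp(-ck^{a/2})$. Hence
\eqref{eq:slots} defines a smooth Gaussian forcing on the space--time torus.

The first $n$ terms of the singular value decomposition of $B$ use $n$ finite
linear combinations of the $\theta_k$. Since the $\ell^\infty$ norm is bounded
by the $\ell^2$ norm, Lemma~\ref{lem:solution} and the equivalence of Gaussian
moments give
\[
 \cE_n\le C\Big(\sum_{k>n}s_k^2\Big)^{1/2}=\exp(-(c+o(1))n^a).
\]

Now let $n=|I_i|-1$, and let $\widehat u$ be a causal rule with $n$
measurements. Some interval $J_k$ with $k\in I_i$ contains none of the times
$t_j$. On $J_k$, the function $\cT(\widehat u)$ is then determined by
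$\xi_1,\dots,\xi_{k-1}$. At a maximum point of $\phi_k$, the function $K\eta$
equals $g_i\xi_k$ plus a combination of those variables. Therefore
\[
 (1+L_FT)\|u-\widehat u\|_{L^p(\Omega;Y)}
 \ge\E\|K\eta-\cT(\widehat u)\|_Y\ge g_i\,\E|\xi_k|.
\]
Finally, $|I_i|=(1-1/i)\,i!$, so
\[
 \log g_i=-\frac c{|I_i|}\sum_{k\in I_i}k^a=-\frac{c+o(1)}{1+a}\,n^a.
 \qedhere
\]
\end{proof}

\subsection{The sharp loss for non-Gaussian forcing}\label{sec:nongauss}

Definition~\ref{def:encoding} makes sense for every centered
$\eta\in L^2(\Omega;X_0)$. We take $p=2$ and $\sN(\zeta)=\|K\zeta\|_Y$.

\begin{theorem}\label{thm:nongauss}
Let $r>1/2$.
\begin{enumerate}
\item If $\eta\in L^2(\Omega;X_0)$ is centered and $\ell_n\le(n+1)^{-r}$ for
all $n$, then $\ell_n^\ca\le C_r(n+1)^{1/2-r}$ for all $n$.
\item If $r>\beta_0+5/2$, there is a centered forcing, bounded in $X_0$, such
that $\ell_n\le Cn^{-r}$ and $\ell_n^\ca\ge cn^{1/2-r}$ for all $n\ge1$, with
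$c>0$.
\end{enumerate}
\end{theorem}

Every $r>1/2$ is covered by (2) when $\beta_0$ is close enough to $-2$.

\begin{proof}
\textbf{The upper bound.}
Write $Z=K\eta$, and let $\|\cdot\|$ denote the norm of $L^2(\Omega;Y)$. Choose
$(2^i-1)$-term encodings $\eta_i$, with $\eta_0=0$, such that
$\|Z-K\eta_i\|\le2^{1-ir}$. Write
\[
 Z_i:=K(\eta_{i+1}-\eta_i)=\sum_{j=1}^{m_i}\xi_{ij}z_{ij},
 \qquad m_i\le3\cdot2^i,
\]
with $(\xi_{ij})_j$ orthonormal in $H$. For $b\in\R^{m_i}$, we have
$\sum_jb_jz_{ij}=\E[Z_i\sum_jb_j\xi_{ij}]$, whose norm in $Y$ is at most
$|b|\,\|Z_i\|$. Hence, for every contraction $O$ of $H$, the random function
$Z_i^O:=\sum_j(O\xi_{ij})z_{ij}$ satisfies
\[
 \|Z_i^O\|\le\sqrt{m_i}\,\|Z_i\|\le C2^{i(1/2-r)},\qquad
 f(Z_i^O)=Of(Z_i)\quad(f\in Y^*).
\]

For $k\le n$, let $i(k)=\lfloor\log_2(k+1)\rfloor$, and let $V_k$ be the span
of the coefficients of $\eta_{i(k)}$. The construction in
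Theorem~\ref{thm:domination} gives a causal encoding satisfying
\eqref{eq:identity}, without Gaussianity. Since $Q_kf(K\eta_{i(k)})=0$, testing
against $f\in Y^*$ shows that
\[
 K(\eta-\widehat\eta)
 =\gamma\sum_{k=0}^n(w_k-w_{k-1})\sum_{i\ge i(k)}Z_i^{U^*Q_k}.
\]
The inner series has norm at most $C_r(k+1)^{1/2-r}$. Lemma~\ref{lem:G}, with
the exponent $r-1/2$, proves (1).

\medskip\noindent\textbf{The example and its causal error.}
Put $\rho=r-1/2$. For $i\ge0$, let $k_i$ be uniform on the block
$\{2^i,\dots,2^{i+1}-1\}$ and let $\epsilon_i$ be a uniform sign, all
independent. In \eqref{eq:slots}, set $\theta_{k_i}=2^{-i\rho}\epsilon_i$, and
let the other coefficients be zero. We have
$\|\Delta_j^{\mathfrak s}\phi_k'\|_\infty\le C\min\{2^{2j},k^2\}$, so
$\|\phi_k'\|_{X_0}\le Ck^{2+\beta_0}$. As $\rho>2+\beta_0$, the forcing is
bounded in $X_0$.

Given a causal $n$-term encoding, choose $i$ with $2n\le2^i<4n$. For at least
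half of the indices $k$ in block $i$, the interval $J_k$ contains no $t_j$. On
such an interval, $K\widehat\eta$ is a function of
$\theta_1,\dots,\theta_{k-1}$. Conditionally on $k_i=k$, these variables are
independent of $\epsilon_i$. Hence
$\ell_n^\ca\ge2^{-i\rho}/\sqrt2\ge cn^{1/2-r}$.

\medskip\noindent\textbf{The unrestricted error.}
We use a classical construction of almost orthogonal vectors; see \cite{DeV}.
For a prime $\pi$, the graphs of two distinct polynomials of degree less than
$\lambda$ over $\mathbb F_\pi$ share fewer than $\lambda$ points. The
normalized indicators of the graphs are thus $\pi^\lambda$ unit vectors in
$\R^{\pi^2}$ with mutual inner products in $[0,\lambda/\pi]$. If
$2^i\le\pi^\lambda$, use $2^i$ of them as the columns of a matrix $A$. Let
$\theta^{(i)}$ be the coefficient vector of block $i$. Measure the $\pi^2$
entries of $A\theta^{(i)}$, and reconstruct by $A^*A\theta^{(i)}$. Since
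$\theta^{(i)}$ has one nonzero entry, the uniform error is at most
$2^{-i\rho}\lambda/\pi$.

Fix an integer $m\ge1$, and put $\kappa=r/\rho$ and
$\lambda=\lceil4\kappa\rceil$. Measure the blocks $i\le m$ completely, and
ignore the blocks $i>\kappa m$. For $m<i\le\kappa m$, use a prime $\pi_i$
between $2^{(m-\rho(i-m))/2}$ and twice this number. Since
$\rho(\kappa-1)=1/2$, we have $\pi_i\ge2^{m/4}$ and hence
$\pi_i^\lambda\ge2^i$. The total number of measurements is at most
$2^{m+1}+\sum_i\pi_i^2\le C2^m$. The error on every block is at most
$\lambda2^{-mr}$. This proves $\ell_n\le Cn^{-r}$.
\end{proof}

\section{Causal approximation for stochastic Navier--Stokes equations}
\label{sec:nse}

For the Navier--Stokes equations, the maps of Lemma~\ref{lem:solution} are only
locally Lipschitz. We truncate the transport term and use causality to identify
the truncated solution with the true one up to an exit time.

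\subsection{The equation and its truncation}

Let $d\ge2$ and $\nu>0$, and consider
\begin{equation}\label{eq:nse}
 \partial_tu+\mathbf P\nabla\cdot(u\otimes u)=\nu\Delta u+\eta,
 \qquad u(0)=u_0,
\end{equation}
where $\mathbf P$ is the Leray projector and $u_0$ is continuous,
divergence-free, and of mean zero. In this section, $X_0$ consists of the
divergence-free vector fields with zero spatial mean and components in the
Besov space of Section~\ref{sec:prelim}. We put $Y=C(\DT;\R^d)$ with the
maximum norm, and $K$ is the heat convolution with viscosity $\nu$. Estimate
\eqref{eq:decoder}, Theorem~\ref{thm:domination}, and Lemma~\ref{lem:smooth}
hold with the same proofs.

For $R>\|u_0\|_\infty$, let $\chi_R$ be the projection onto $[-R,R]^d$, and set
\[
 \cT_R(u)(t):=u(t)-e^{\nu t\Delta}u_0
 +\int_0^te^{\nu(t-s)\Delta}\mathbf P\nabla\cdot
   \big(\chi_R(u)\otimes\chi_R(u)\big)(s)\,ds.
\]
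The $j$th dyadic piece of the kernel of $e^{\nu t\Delta}\mathbf P\nabla\cdot{}$
has $L^1$ norm at most $C2^je^{-c\nu t4^j}$; see the proof of
\cite[Lemma~5.3]{DFW}. Summing over $j$ bounds the whole kernel in $L^1$ by
$Ct^{-1/2}$. The integral term is therefore Lipschitz with constant
$CR\lambda^{-1/2}$ for the norm $\sup_te^{-\lambda t}\|u(t)\|_\infty$. Taking
$\lambda$ large shows, as in Lemma~\ref{lem:solution}, that $\cT_R$ is a causal
Lipschitz bijection of $Y$ with a causal Lipschitz inverse $\Phi_R$.

Let $\tau_R$ be the first time at which $\|\Phi_R(K\eta)(t)\|_\infty\ge R$, or
$T$ if there is no such time. On $[0,\tau_R]$, the function $\Phi_R(K\eta)$ is
the maximal mild solution $u$ of \eqref{eq:nse}.

\subsection{The approximation theorem}

\begin{theorem}\label{thm:nse}
Let $R,R'>\|u_0\|_\infty$, $\delta\in(0,1]$, and $p\in[1,\infty)$. Suppose
that, for each $0\le k\le n$, there are $\varepsilon_k>0$ and a possibly
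anticipating rule $\widehat u_k$ with $k$ measurements such that
\[
 \PP\big(\tau_R=T,\ \|u-\widehat u_k\|_Y\le\varepsilon_k\big)\ge\delta.
\]
Then there is a causal, divergence-free rule $\widehat u$ with $n$ measurements
such that
\[
 \Big(\E\sup_{t\le\tau_{R'}}\|u(t)-\widehat u(t)\|_\infty^p\Big)^{1/p}
 \le C\,\sG_n(\varepsilon),
\]
where $C$ depends only on $d,\nu,T,R,R',\delta$, and $p$. In particular, every
polynomial rate is preserved.
\end{theorem}

\begin{proof}
Let $V_k$ be the span of the measurements of $\widehat u_k$. Put
$\zeta=K\eta_{V_k}^\perp$ and $a=\operatorname{Lip}(\cT_R)\,\varepsilon_k$. On
the event in the hypothesis, $\|K\eta-\cT_R(\widehat u_k)\|_Y\le a$. Hence
\eqref{eq:decoder} gives $\PP(\|\zeta\|_Y\le a)\ge\delta$.

Let $\sigma$ be the supremum of the standard deviations of $f(\zeta)$ over the
unit ball of $Y^*$. Since $\PP(|f(\zeta)|\le a)\ge\delta$ for each such $f$,
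the bound on the Gaussian density gives $\sigma\le a/\delta$. By the Gaussian
Poincar\'e inequality, $\operatorname{Var}\|\zeta\|_Y\le\sigma^2$. Chebyshev's
inequality then yields
\[
 \E\|\zeta\|_Y\le a+\sigma\delta^{-1/2}\le(1+\delta^{-3/2})a.
\]
All moments of a Gaussian norm are comparable, so $\ell_k\le C\varepsilon_k$
for $k\le n$.

Theorem~\ref{thm:domination} now gives $\ell_n^\ca\le C\sG_n(\varepsilon)$.
Since $\sG_n(\varepsilon)>0$, Lemma~\ref{lem:smooth} provides a causal sum
$\widehat Z=\sum_jc_jz_j$ with
$\|K\eta-\widehat Z\|_{L^p(\Omega;Y)}\le C\sG_n(\varepsilon)$. The $z_j$ are
time shifts of heat convolutions of elements of $X_0$, so they are
divergence-free. Thus $\widehat u:=\Phi_{R'}(\widehat Z)$ is a causal,
divergence-free rule. The estimate follows because $\Phi_{R'}$ is Lipschitz and
$u=\Phi_{R'}(K\eta)$ on $[0,\tau_{R'}]$.
\end{proof}

\begin{thebibliography}{99}

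\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee.
Understanding deep neural networks with rectified linear units.
In \emph{International Conference on Learning Representations}, 2018.

\bibitem{ABO} A.~Aspeel, L.~Bako, and N.~Ozay.
Minimal L2-consistent data-transmission. arXiv:2408.04012, 2024.

\bibitem{Bog} V.~I. Bogachev.
\emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Brav} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay,
D.~P. Woodruff, and S.~Zhou.
Near optimal linear algebra in the online and sliding window models.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2020.

\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling. arXiv:1604.05448, 2016.

\bibitem{DeV} R.~A. DeVore.
Deterministic constructions of compressed sensing matrices.
\emph{J. Complexity}, 23:918--925, 2007.

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
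Greedy algorithms for reduced bases in Banach spaces.
\emph{Constr. Approx.}, 37:455--466, 2013.

\bibitem{DFW} H.~Du, Q.~Feng, and W.~Wang.
Deep neural operator learning for stochastic heat equations and applications.
arXiv:2611.04955, 2026.

\bibitem{Erdos} J.~A. Erdos.
Operators of finite rank in nest algebras.
\emph{J. London Math. Soc.}, 43:391--397, 1968.

\bibitem{GKL} L.~Galimberti, A.~Kratsios, and G.~Livieri.
Designing universal causal deep learning models: the case of
infinite-dimensional dynamical systems from stochastic analysis.
arXiv:2210.13300, 2022.

\bibitem{GP} A.~K. Gorbunov and M.~S. Pinsker.
Nonanticipatory and prognostic epsilon entropies and message generation rates.
\emph{Problems Inform. Transmission}, 9:184--191, 1973.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.

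\bibitem{Horn} A.~Horn.
On the eigenvalues of a matrix with prescribed singular values.
\emph{Proc. Amer. Math. Soc.}, 5:4--7, 1954.

\bibitem{KarLib} Z.~Karnin and E.~Liberty.
Online PCA with spectral bounds. In \emph{Conference on Learning Theory}, 2015.

\bibitem{KLS} A.~Kratsios, G.~Livieri, and P.~Schmocker.
NeuralChaos: optimal adapted approximation of square integrable predictable
processes. arXiv:2607.14361, 2026.

\bibitem{KU} D.~Krieg and M.~Ullrich.
Function values are enough for $L_2$-approximation: Part II.
\emph{J. Complexity}, 66:101569, 2021.

\bibitem{KL} T.~K\"uhn and W.~Linde.
Optimal series representation of fractional Brownian sheets.
\emph{Bernoulli}, 8:669--696, 2002.

\bibitem{Lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis.
Learning nonlinear operators via DeepONet based on the universal approximation
theorem of operators. \emph{Nat. Mach. Intell.}, 3:218--229, 2021.

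\bibitem{Power} S.~C. Power.
Nuclear operators in nest algebras.
\emph{J. Operator Theory}, 10:337--352, 1983.

\end{thebibliography}

\end{document}
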